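\documentclass[reqno,12pt]{amsart}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{{\mathbb P}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\bn}{{\boldsymbol n}}
\newcommand{\Badd}{B_{\rm add}}
\newcommand{\Bmul}{B_{\rm mul}}
\newcommand{\Bfict}{B_{\rm fict}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Auxiliary space preconditioners on random Voronoi meshes]
{Auxiliary space preconditioners for linear virtual elements on planar random Voronoi meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Virtual element methods, Poisson--Voronoi mesh, auxiliary space preconditioner, fictitious space preconditioner, short edges, jump coefficients}

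\begin{abstract}
We determine how the auxiliary space preconditioners for the linear virtual element method behave on the Voronoi mesh of a Poisson process with $N$ expected points in a square. We use the standard stabilization, a symmetric Gauss--Seidel smoother, and exact $\P_1$ solves on the cellwise Delaunay triangulation. For the Laplacian, with probability tending to one and up to powers of $\log N$, the condition number is $N^{1/5}$ for the additive and multiplicative preconditioners, $N$ for the fictitious space preconditioner, and $N^{6/5}$ without preconditioning. We also count the small eigenvalues. The exponent $1/5$ is due to thin cells and not to short edges. Indeed, on convex meshes with boundedly many cells and vertices in each disc whose radius is the mesh size, the additive and multiplicative condition numbers are at most a constant times the largest aspect ratio of a cell. On the random mesh with independent coefficients equally likely to be $1$ or $J$, however, short edges force an additive condition number of order at least $\min\{J,N/\log N\}$.
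\end{abstract}

\maketitle

\section{Introduction}
In this paper, we study the auxiliary space preconditioners of Zhu \cite{Zhu} for the linear virtual element method (VEM) applied to
\begin{equation}\label{eqn:model}
 -\nabla\cdot(\kappa\nabla u)=f \mbox{ in }\Omega,\qquad u|_{\partial\Omega}=0.
\end{equation}
The domain $\Omega$ is a square, the VEM has the standard stabilization, and $\kappa=1$ except in Section~\ref{sec:jump}. Our question is how fast the condition numbers grow when the mesh is the Voronoi diagram of $N$ random points.

Random Voronoi meshes are a common test of the geometric flexibility of the VEM \cite{Basic}. They lie outside its classical theory, since a large sample contains both very short edges and very thin cells. Stability and error estimates that allow short edges were proved in \cite{BLR,BrennerSung}, and certain anisotropic cells are treated in \cite{CaoChen,Trimmed}. Extreme cells of the Poisson--Voronoi tessellation have been studied in stochastic geometry, see for example \cite{CalkaChenavier}.

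For the solution of the discrete problem, there are substructuring \cite{BPP}, overlapping Schwarz \cite{Calvo}, multigrid \cite{AMV,ABBV} and auxiliary space methods \cite{Zhu,BoonNilsson}. The analyses known to us assume shape-regular cells. Good performance on more degenerate meshes has been reported in experiments \cite{PBPL,BoonNilsson,Zhu}, but we know of no matching upper and lower bounds for a VEM preconditioner on a random mesh.

The preconditioners of \cite{Zhu} follow the frameworks of \cite{Nepomnyaschikh,Xu}. Each cell is given its Delaunay triangulation, and the auxiliary space is the $\P_1$ space on the resulting mesh, which has the same unknowns as the linear VEM. The fictitious space preconditioner $\Bfict$ solves the $\P_1$ problem. The preconditioners $\Badd$ and $\Bmul$ combine this solve with a symmetric Gauss--Seidel smoother $\cR$. Uniform bounds are given in \cite{Zhu} for shape-regular, quasi-uniform auxiliary triangulations. The experiments there on Voronoi meshes with up to $10^5$ cells suggested that $\Badd$ and $\Bmul$ remain uniform without this assumption.

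We show that on Poisson--Voronoi meshes they do not, and we find the rates. Let $A$ be the VEM stiffness matrix and $N$ the expected number of cells. With probability tending to one, the condition numbers are as follows, up to powers of $\log N$ (Theorem~\ref{thm:main}):
\[
\begin{array}{c|c|c|c|c}
 \cK(A)&\cK(\cR A)&\cK(\Bfict A)&\cK(\Badd A)&\cK(\Bmul A)\\ \hline
 \rule{0pt}{2.6ex}N^{6/5}&N&N&N^{1/5}&N^{1/5}
\end{array}
\]
In the same sense, the number of eigenvalues below $1/t$ is $N/t$ for $\Bfict A$, and $N/t^5$ for $\Badd A$ and $\Bmul A$, as long as $t\ge1$ and these quantities exceed a power of $\log N$. No other way of triangulating the interiors of the cells lowers the exponent $1/5$.

Part of the robustness suggested in \cite{Zhu} does hold. For convex meshes that satisfy a packing condition, $\cK(\Badd A)$ and $\cK(\Bmul A)$ grow at most linearly with the largest aspect ratio of a cell, whatever the edge lengths and the angles of the auxiliary triangles (Theorem~\ref{thm:aux}). So the smoother repairs the damage that short edges do to the auxiliary space. For $\Badd$ we show that it no longer does so when the coefficient jumps (Theorem~\ref{thm:jump}).

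Several of our tools are adapted from earlier work. Differences along edges are used as a norm in \cite{CaoChen}, and the Cartesian grid in our proofs is the auxiliary grid of \cite{Xu}. The circumradius as a measure of triangle quality is studied in \cite{KT}, and for Delaunay triangulations of polygons in \cite{GilletteRand}. Producing small eigenvalues from disjoint rare configurations is the usual argument for Lifshitz tails \cite{Kirsch}.

Section~\ref{sec:vem} describes the discretization and proves estimates that need no shape regularity. Section~\ref{sec:aux} analyzes the preconditioners on deterministic meshes, Section~\ref{sec:random} treats random meshes, and Section~\ref{sec:con} lists some remaining questions. The letter $C$ denotes constants that depend at most on the number of smoothing sweeps, and $X\lesssim Y$ means $X\le CY$. We write $X\preceq Y$ if $X\le M^CY$, where $M\ge2$ is the packing constant defined below, and $X\approx Y$ if $X\preceq Y\preceq X$. For symmetric matrices these relations refer to the quadratic forms.

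\section{Virtual Element Methods}\label{sec:vem}
Let $\Omega=(0,L)^2$. All matrices below are invariant under dilation, so $L$ is only a normalization. We write $\|\cdot\|_{0,U}$ for the $L^2(U)$ norm and $|\cdot|_{1,U}$ for the $H^1(U)$ seminorm, and drop $U$ when $U=\Omega$.

Let $\cT_h$ be a conforming partition of $\overline\Omega$ into closed convex polygons, called cells. A cell $K$ has area $|K|$, diameter $h_K$, vertex set $\cV_K$ of cardinality $n_K$, and \emph{aspect ratio}
\[
 \alpha_K:=h_K^2/|K|>1.
\]
Our only further assumption is a packing condition.
\begin{enumerate}
\item[({\bf P})] There are $h>0$, with $L/h$ an integer, and $M\ge2$ such that $h_K\le h$ for all $K$, and every closed disc of radius $h$ meets at most $M$ cells and contains at most $M$ vertices.
\end{enumerate}
In particular $n_K\le M$. Edges may be arbitrarily short, and cells arbitrarily small or thin.

The linear virtual element space $V_h$ consists of the continuous functions in $H^1_0(\Omega)$ that are linear on each edge and harmonic in each cell. We identify $v\in V_h$ with the vector of its values at the interior vertices. The nodal basis is $\{\phi_x\}$, and $(\cdot,\cdot)$ is the Euclidean inner product. The mean gradient of $v$ on $K$ is
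\begin{equation}\label{eqn:grad}
 g_K(v):=\frac1{|K|}\int_{\partial K}v\,\bn\,ds=\frac1{2|K|}\sum_{x\in\cV_K}v(x)(x_+-x_-)^\perp,
\end{equation}
where $x_\pm$ are the neighbors of $x$ on $\partial K$ and $\perp$ is a rotation by a right angle. Let $\Pi_Kv$ be the affine function with gradient $g_K(v)$ and the same average over $\cV_K$ as $v$. The standard bilinear form \cite{Basic} is given by
\[
 a_h^K(v,v):=|K|\,|g_K(v)|^2+\sum_{x\in\cV_K}(v-\Pi_Kv)(x)^2,
\]
and $(Av,v):=a_h(v,v):=\sum_Ka_h^K(v,v)$. Put $\osc_Kv:=\max_{\cV_K}v-\min_{\cV_K}v$.

\begin{lemma}\label{lem:local}
For $v\in V_h$, the first term of $a_h^K(v,v)$ is at most $\alpha_K(\osc_Kv)^2$, and the second is at most $9n_K(\osc_Kv)^2$. For an interior vertex $x\in\cV_K$,
\begin{equation}\label{eqn:diag}
 \frac{|x_+-x_-|^2}{4|K|}\le a_h^K(\phi_x,\phi_x)\le\alpha_K+9n_K.
\end{equation}
\end{lemma}
\begin{proof}
Let $\tau$ be a unit vector and $b$ the width of $K$ in the direction $\tau^\perp$. Then $\int_{\partial K}|\bn\cdot\tau|\,ds=2b$. Subtracting from $v$ the midpoint of its range on $\partial K$, we get
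\[
 |K|\,|g_K(v)\cdot\tau|\le b\osc_Kv.
\]
Since $b\le h_K$, the first bound follows. If $x,y\in K$ and $\tau$ is parallel to $x-y$, convexity gives $|K|\ge b|x-y|/2$. Hence $\osc_K\Pi_Kv\le2\osc_Kv$. As $v-\Pi_Kv$ has zero average over $\cV_K$, its values there are at most $3\osc_Kv$ in modulus. This is the second bound. Finally, \eqref{eqn:diag} follows from these bounds and \eqref{eqn:grad}.
\end{proof}

The usual cellwise stability of $a_h$ degenerates on thin cells. We replace it by a global estimate. Let $\delta_ev$ be the difference of the values of $v$ at the ends of an edge $e$, and put
\[
 G(v):=\sum_e(\delta_ev)^2 .
\]

\begin{lemma}\label{lem:global}
Assume {\rm({\bf P})}. If $v\in V_h$, and $w\in H^1_0(\Omega)$ has the same trace as $v$ on every edge, then
\[
 G(v)\preceq a_h(v,v)\preceq|w|_1^2.
\]
\end{lemma}
\begin{proof}
Let $e$ be an edge with length $2\ell$, midpoint $m$, unit tangent $\tau$ and unit normal $\bn$. For $0<s<\ell$, let $\Gamma_s$ be the broken line from $m-s\tau$ through $m+s\bn$ to $m+s\tau$. These lines fill a triangle $T_e$ of area $\ell^2$. By the coarea formula, every $g\in L^2(T_e)$ satisfies
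\begin{equation}\label{eqn:coarea}
 \int_0^\ell\Big(\int_{\Gamma_s}|g|\Big)ds=\sqrt2\int_{T_e}|g|\le\sqrt2\,\ell\,\|g\|_{0,T_e}.
\end{equation}

Take $g=g_K(v)$ on each $K$ and $g=0$ outside $\Omega$. Put $\sigma_K:=\max_{\cV_K}|v-\Pi_Kv|$, so that $|v-\Pi_Kv|\le\sigma_K$ on all of $\partial K$. For almost every $s$, the edges of the mesh cut $\Gamma_s$ into finitely many arcs. The values of $v$ at the ends of an arc in $K$ differ by at most $2\sigma_K$ plus the integral of $|g|$ over the arc. At both ends of an arc outside $\Omega$ we have $v=0$. By convexity each cell contains at most two arcs, so
\[
 \frac s\ell|\delta_ev|=|v(m+s\tau)-v(m-s\tau)|\le\int_{\Gamma_s}|g|+4\sum_{K\cap T_e\ne\emptyset}\sigma_K.
\]
Integrating in $s$ and using \eqref{eqn:coarea}, we obtain
\[
 |\delta_ev|\le2\sqrt2\,\|g\|_{0,T_e}+8\sum_{K\cap T_e\ne\emptyset}\sigma_K.
\]
By ({\bf P}), each $T_e$ meets at most $M$ cells, and each cell meets $\preceq1$ of the triangles $T_e$. Squaring and summing proves the first inequality.

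For a smooth function, integration of the gradient along $\Gamma_s$ gives
\[
 \int_0^\ell|w(m+s\tau)-w(m-s\tau)|\,ds\le\sqrt2\,\ell\,|w|_{1,T_e}.
\]
By density and the trace theorem, this also holds for the given $w$, extended by zero. Thus $|\delta_ev|\le2\sqrt2|w|_{1,T_e}$ and $G(v)\preceq|w|_1^2$. By Lemma~\ref{lem:local}, the sum of the stabilizing terms is $\preceq G(v)$. Moreover $g_K(v)$ is the mean of $\nabla w$ over $K$, so $|K||g_K(v)|^2\le|w|_{1,K}^2$. The second inequality follows.
\end{proof}

Next we approximate $v$ by a function that is Lipschitz on the scale $h$. Fix a point in each cell $K$, and let $\omega_K$ be the set of cells that meet the disc of radius $3h$ about it. Let $O_K(v)$ be the oscillation of $v$ over all vertices of the cells in $\omega_K$.

\begin{lemma}\label{lem:grid}
Assume {\rm({\bf P})} and let $v\in V_h$. There is a Lipschitz function $W$, vanishing on $\partial\Omega$, such that for every cell $K$
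\begin{equation}\label{eqn:W}
 h\|\nabla W\|_{L^\infty(K)}+\max_{\cV_K}|v-W|\lesssim O_K(v).
\end{equation}
Moreover,
\begin{equation}\label{eqn:O}
 \sum_KO_K(v)^2\preceq a_h(v,v),\qquad \max_xv(x)^2\preceq\log(2L/h)\,a_h(v,v).
\end{equation}
\end{lemma}
\begin{proof}
For each node $z\in h\Z^2\cap\overline\Omega$, choose a vertex $y_z$ of a cell containing $z$, with $y_z\in\partial\Omega$ if $z\in\partial\Omega$. Let $W$ be continuous and piecewise bilinear on this grid, with $W(z)=v(y_z)$. If $z$ is a corner of a grid square that meets $K$, then $y_z$ is a vertex of a cell in $\omega_K$. This gives \eqref{eqn:W}.

The intersection of a disc with $\overline\Omega$ is connected, so the edges of the cells in $\omega_K$ form a connected graph. This graph has $\preceq1$ edges, and each edge belongs to $\preceq1$ such graphs. Hence $\sum_KO_K(v)^2\preceq G(v)$, and Lemma~\ref{lem:global} gives the first part of \eqref{eqn:O}. By \eqref{eqn:W} we then have $|W|_1^2\preceq a_h(v,v)$. The second part follows from \eqref{eqn:W} and the discrete Sobolev inequality $\|W\|_{L^\infty}^2\lesssim\log(2L/h)|W|_1^2$ on the uniform grid \cite[Section 4.9]{BrennerScott}.
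\end{proof}

\section{Auxiliary Space Preconditioner}\label{sec:aux}
Subdivide each cell $K$ by a Delaunay triangulation of $\cV_K$, that is, one in which no open circumdisc contains a point of $\cV_K$. Let $V_h^c\subset H^1_0(\Omega)$ be the $\P_1$ space on the resulting mesh, and define $A_c$ by $(A_cw,w)=|w|_1^2$ for $w\in V_h^c$. The spaces $V_h$ and $V_h^c$ have the same degrees of freedom, so the transfer matrix is the identity.

Write $A=E+D+E^t$, with $D$ diagonal and $E$ strictly lower triangular, for any ordering of the vertices. The smoother $\cR$ consists of a fixed number $m\ge1$ of symmetric Gauss--Seidel sweeps:
\[
 \cR_1^{-1}=(D+E)D^{-1}(D+E^t),\qquad I-\cR A=(I-\cR_1A)^m.
\]
The preconditioners of \cite{Zhu} are
\begin{align*}
 &\textrm{Fictitious space}&&\Bfict=A_c^{-1},\\
 &\textrm{Additive}&&\Badd=\cR+A_c^{-1},\\
 &\textrm{Multiplicative}&&I-\Bmul A=(I-\cR A)(I-A_c^{-1}A)(I-\cR A).
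\end{align*}
For a symmetric positive definite $B$, let $\cK(BA)=\lambda_{\max}(BA)/\lambda_{\min}(BA)$, and let $\nu(B,t)$ be the number of eigenvalues of $BA$ in $(0,1/t]$, with multiplicity. The min-max principle gives two criteria.
\begin{itemize}
\item[({\bf U})] If $(B^{-1}v,v)<t(Av,v)$ for all $v\ne0$ in a subspace of codimension $d$, then $\nu(B,t)\le d$.
\item[({\bf L})] If $(Bf,f)\le t^{-1}(A^{-1}f,f)$ on a subspace of dimension $d$, then $\nu(B,t)\ge d$.
\end{itemize}
We also use the identity behind the auxiliary space method (cf.\ \cite{Xu,HiptmairXu}):
\begin{equation}\label{eqn:identity}
 (\Badd^{-1}v,v)=\min_w\big\{(\cR^{-1}(v-w),v-w)+(A_cw,w)\big\}.
\end{equation}
The next two lemmas are standard, and we include their short proofs.

\begin{lemma}\label{lem:smoother}
For every symmetric positive definite $A$, we have $\lambda_{\max}(\cR A)=1$ and $\cR\lesssim D^{-1}$. For the VEM matrix under {\rm({\bf P})}, we also have $\cR^{-1}\preceq D$.
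\end{lemma}
\begin{proof}
The matrix $\cR_1^{-1}-A=ED^{-1}E^t$ is positive semidefinite and singular. Hence $\lambda_{\max}(\cR A)=1$ and $\cR_1\le\cR\le m\cR_1$. Since $((D+E^t)v,v)\ge\frac12(Dv,v)$, the Cauchy--Schwarz inequality gives $\cR_1^{-1}\ge D/4$. Under ({\bf P}), each row and column of $D^{-1/2}(D+E^t)D^{-1/2}$ has at most $M$ nonzero entries, all of modulus at most one. Thus $\cR_1^{-1}\le M^2D$.
\end{proof}

\begin{lemma}\label{lem:mul}
Under {\rm({\bf P})}, we have $\lambda_{\max}(\Bfict A)\preceq1$, $\lambda_{\max}(\Badd A)\approx1$ and $\Bmul\approx\Badd$.
\end{lemma}
\begin{proof}
The operators $S=\cR A$ and $P=A_c^{-1}A$ are positive and self-adjoint in the inner product $a_h$. By Lemma~\ref{lem:global}, $\Lambda:=\lambda_{\max}(P)\preceq1$. Since $\lambda_{\max}(S)=1$, the first two claims follow. Next,
\[
 \Bmul A=2S-S^2+(I-S)P(I-S),
\]
where $S\le2S-S^2\le2S$ and $SPS\le\Lambda S$. By the triangle inequality,
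\[
 (I-S)P(I-S)\le2P+2\Lambda S,\qquad P\le2(I-S)P(I-S)+2\Lambda S.
\]
So each of $\Bmul$ and $\Badd$ is at most $2(1+\Lambda)$ times the other.
\end{proof}

The auxiliary triangles may violate both the minimum and the maximum angle condition, even when $\alpha_K$ is bounded. What the Delaunay property controls is their circumradius (compare \cite{GilletteRand}). We need a bound that is linear in $\alpha_K$.

\begin{lemma}\label{lem:radius}
Every Delaunay triangle in a cell $K$ has circumradius $r\le2\alpha_Kh_K$.
\end{lemma}
\begin{proof}
We may assume $r>h_K$. The vertices of the triangle then lie on an arc of angle less than $\pi/3$. Put the middle vertex at the origin and the circumcenter at $(0,-r)$. Every $p\in\cV_K$ satisfies $|p|^2+2rp_2\ge0$. Hence $p_2\ge-h_K^2/(2r)$ for all $p\in K$.

The other two vertices $x,y$ of the triangle satisfy $x_1<0<y_1$, $x_2=-|x|^2/(2r)$ and $y_2=-|y|^2/(2r)$. In particular $|x_2|\le|x|/2$, so $|x_2/x_1|\le h_K/r$, and likewise for $y$. Let $\bn$ be an outer normal of a supporting line of $K$ at the origin. The inequalities $\bn\cdot x\le0$ and $\bn\cdot y\le0$ force $\bn$ to be a positive multiple of $(\mu,1)$ with $|\mu|\le h_K/r$. Hence $p_2\le h_K^2/r$ for all $p\in K$. Thus $K$ lies in a strip of width $2h_K^2/r$, and $|K|\le2h_K^3/r$.
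\end{proof}

Let $\ell_K$ be the length of the shortest edge of $K$ that has an endpoint in the open set $\Omega$. Define
\[
 \beta_K:=\alpha_K^2h_K/\ell_K,
\]
with $\beta_K=0$ if there is no such edge.

\begin{lemma}\label{lem:energy}
Let $w\in V_h^c$. If $w$ agrees on $\cV_K$ with a Lipschitz function $W$, then
\begin{equation}\label{eqn:lip}
 |w|_{1,K}^2\lesssim n_K\alpha_Kh_K^2\|\nabla W\|_{L^\infty(K)}^2.
\end{equation}
In any case,
\begin{equation}\label{eqn:rough}
 |w|_{1,K}^2\lesssim n_K\beta_K\sum_{e\subset\partial K}(\delta_ew)^2.
\end{equation}
\end{lemma}
\begin{proof}
On a triangle $T$ with circumradius $r$, we have $|w|_{1,T}^2=\frac12\sum\cot\theta_{xy}\,(w(x)-w(y))^2$. The sum is over the sides $xy$, and $\theta_{xy}$ is the opposite angle. Since $\cot\theta_{xy}\le1/\sin\theta_{xy}=2r/|x-y|$, Lemma~\ref{lem:radius} gives
\begin{equation}\label{eqn:cot}
 |w|_{1,T}^2\le2\alpha_Kh_K\sum_{xy}\frac{(w(x)-w(y))^2}{|x-y|}.
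\end{equation}
Summing over the $n_K-2$ triangles proves \eqref{eqn:lip}.

By John's theorem, an affine image of $K$ lies between the concentric discs of radii $1$ and $2$. The ratio of the singular values of this map is $\lesssim\alpha_K$. Radial projection of the boundary of the image onto the unit circle is bi-Lipschitz with absolute constants. It follows that any $x,y\in\cV_K$ are joined by an arc of $\partial K$ of length $\lesssim\alpha_K|x-y|$. By the Cauchy--Schwarz inequality along this arc,
\[
 (w(x)-w(y))^2\lesssim\alpha_K|x-y|\sum_{e\subset\partial K}\frac{(\delta_ew)^2}{|e|}.
\]
Edges with both ends on $\partial\Omega$ have $\delta_ew=0$. Inserting this bound in \eqref{eqn:cot} proves \eqref{eqn:rough}.
\end{proof}

Edge lengths appear in \eqref{eqn:rough} but not in \eqref{eqn:lip}. We therefore decompose $v$ using the interpolant of its Lipschitz approximation, where \cite{Zhu} uses the interpolant of $v$ itself. This gives the main result of the section.

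\begin{theorem}\label{thm:aux}
Let $\cT_h$ be a convex mesh satisfying {\rm({\bf P})}, let $\kappa=1$, and let $B$ be $\Badd$ or $\Bmul$. There is a constant $C$ such that for all $t\ge1$
\[
 \nu(B,M^Ct)\le M^C\,\#\{K:\alpha_K>t\}.
\]
In particular, $\cK(BA)\preceq\max_K\alpha_K$, independently of the edge lengths.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:mul}, it suffices to treat $\Badd$. Given $v$, take $W$ from Lemma~\ref{lem:grid} and let $w\in V_h^c$ be its nodal interpolant. By \eqref{eqn:lip} and \eqref{eqn:W}, $(A_cw,w)\preceq\sum_K\alpha_KO_K(v)^2$. By \eqref{eqn:diag} and \eqref{eqn:W}, the same bound holds for $(D(v-w),v-w)$. Then \eqref{eqn:identity} and Lemma~\ref{lem:smoother} give
\[
 (\Badd^{-1}v,v)\preceq\sum_K\alpha_KO_K(v)^2.
\]
For each $K$ with $\alpha_K>t$, require $v$ to vanish at all vertices of the cells in $\omega_K$. This imposes $\preceq1$ conditions per such cell and makes $O_K(v)=0$. On the resulting subspace, $(\Badd^{-1}v,v)\preceq t\,a_h(v,v)$ by \eqref{eqn:O}, and ({\bf U}) applies. The last assertion follows by taking $t=\max_K\alpha_K$ and using Lemma~\ref{lem:mul}.
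\end{proof}

Without the smoother, $\beta_K$ takes the place of $\alpha_K$.

\begin{corollary}\label{cor:fict}
Under the same assumptions, $\nu(\Bfict,M^Ct)\le M\,\#\{K:\beta_K>t\}$ for all $t\ge1$.
\end{corollary}
\begin{proof}
If $v$ vanishes on $\cV_K$ whenever $\beta_K>t$, then $(A_cv,v)\preceq tG(v)\preceq t\,a_h(v,v)$ by \eqref{eqn:rough} and Lemma~\ref{lem:global}. Now apply ({\bf U}).
\end{proof}

\section{Random Voronoi Meshes}\label{sec:random}
From now on $L=\sqrt N$, and the \emph{seeds} are the points of a Poisson process of unit intensity in $\Omega$. The cell of a seed $x$ is the set of points of $\overline\Omega$ that are at least as close to $x$ as to any other seed. Almost surely, each interior vertex lies in exactly three cells and is the circumcenter of their seeds. ``With high probability'' means with probability tending to one as $N\to\infty$. We use the following case of the Mecke formula \cite[Chapter 4]{LastPenrose}: the expected number of $k$-tuples of distinct seeds in a measurable subset of $\Omega^k$ is the Lebesgue measure of that subset.

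For large $N$, choose $h$ with $L/h$ an integer and $5\sqrt{\log N}\le h\le6\sqrt{\log N}$. Divide $\Omega$ into squares of side $h/3$. Let $\cG$ be the event that each of them contains at least one and at most $30\log N$ seeds. A given square fails this test with probability $O(N^{-2})$, so $\cG$ has high probability.

On $\cG$, each cell lies within distance $h/2$ of its seed. Hence a disc of radius $h$ meets $O(\log N)$ cells, each with $O(\log N)$ edges, and ({\bf P}) holds with $M=C\log^2N$. In this section, therefore, $\preceq$ and $\approx$ hide fixed powers of $\log N$.

\subsection{Counting degenerate cells}
A thin cell needs two further seeds, close to its own and almost opposite to each other. A short edge needs only four almost cocircular seeds. This accounts for the two exponents.

\begin{lemma}\label{lem:tails}
With high probability, for all $t\ge1$,
\[
 \#\{K:\alpha_K>t\}\preceq Nt^{-5},\qquad\#\{K:\beta_K>t\}\preceq Nt^{-1}.
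\]
\end{lemma}
\begin{proof}
We work on $\cG$, and all expectations are restricted to this event.

\emph{Aspect ratios.} There are $\preceq N$ cells, so we may assume $t\ge100$. Let $K$ have seed $x$ and $\alpha_K>t$. Choose coordinates in which $x=0$ and a point of $K$ farthest from $x$ is $(r,0)$, so that $h_K/2\le r\le h/2$. Put $b=8r/t$. Then $(r/2,\pm b)\notin K$, since otherwise $|K|\ge rb/2\ge h_K^2/t$.

The cell is the intersection of the half-planes $\{y:2p\cdot y\le|p|^2\}$, where $p$ runs through the other seeds and the four mirror images of $x$ in the sides of $\Omega$. One of these half-planes excludes $(r/2,b)$, and it contains $(r,0)$. For the corresponding $p$,
\[
 |p|^2<p_1r+2p_2b,\qquad p_1r\le|p|^2/2.
\]
These inequalities give $|p|^2<4p_2b$, so $p_2>0$ and $|p|<4b$. They also give $|p_1|r\le2b|p|$, that is, $|p_1|\le16|p|/t$. The point $(r/2,-b)$ yields in the same way a point $q$ with $q_2<0$. Thus
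\begin{equation}\label{eqn:triple}
 |p-x|,\ |q-x|\le16h/t,\qquad\angle(p-x,\,x-q)\le2\arcsin(16/t).
\end{equation}
They cannot both be mirror images, since the sides would have to be opposite and then $|p-q|=2L$.

Given $x$ and $p$, the point $q$ lies in a sector of area $\lesssim h^2t^{-3}$. So the triples of seeds satisfying \eqref{eqn:triple} form a set of measure $\lesssim N\cdot h^2t^{-2}\cdot h^2t^{-3}$. If one of $p,q$ is a mirror image, then $x$ is within $8h/t$ of $\partial\Omega$, and the pairs of seeds concerned have measure $\lesssim Lht^{-1}\cdot h^2t^{-3}$. The expected count is therefore $\preceq Nt^{-5}+N^{1/2}t^{-4}$, which is $\preceq Nt^{-5}$ for $t\le N^{1/2}$.

Apply Markov's inequality, with a factor $\log^2N$, to the $O(\log N)$ dyadic values $t\le N^{1/2}$. By monotonicity, the claimed bound holds with high probability on this whole range. It implies $\max_K\alpha_K\le N^{1/4}$ for large $N$, so it holds for all $t$.

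\emph{Short edges.} Restrict further to the event $\max_K\alpha_K\le N^{1/4}$. Let $K$ have seed $x$ and $\beta_K>t$. Then $K$ has an edge $uu'$ of length less than $\alpha_K^2h/t$, with $u\in\Omega$. The point $u$ is the circumcenter of $x$ and two seeds $y_1,y_2$ within distance $h$ of $x$, where $y_1$ is the seed across the edge.

If $u'\in\partial\Omega$, then $u$ is within $s=N^{1/2}h/t$ of $\partial\Omega$. For fixed $y_1-x$ and $y_2-x$, the circumcenter is a translate of $x$. Hence these triples have measure $\lesssim h^4Ls\preceq N/t$.

If $u'\in\Omega$, it is the circumcenter of $x$, $y_1$ and a fourth seed $y_3$, also within $h$ of $x$. Choose $\rho\in\{1,2,4,\dots\}$ with $\rho<\alpha_K\le2\rho$, and put $s=4\rho^2h/t$. There is a seed $p\ne x$ with $|p-x|\le100h/\rho$. For $\rho\ge100$ this follows from \eqref{eqn:triple}, and otherwise we take $p=y_1$. Exchanging $u$ and $u'$ if necessary, we may assume $p\ne y_3$. Since $|y_3-u'|=|x-u'|$ and $|u-u'|<s$,
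\[
 \big||y_3-u|-|x-u|\big|\le2s.
\]
Given $x,y_1,y_2$, this confines $y_3$ to a set of area $\lesssim hs$. Whether or not $p$ is one of $y_1,y_2$, the tuples of seeds concerned have measure
\[
 \lesssim N\cdot(h/\rho)^2\cdot h^4\cdot hs\preceq N/t.
\]
There are $O(\log N)$ values of $\rho$, so the expected count is $\preceq N/t$. We conclude as before, using the dyadic values $t\le N^2$.
\end{proof}

\subsection{Two local patterns}
Place $\gtrsim N$ disjoint squares of side $11$ in $\Omega$. In each such square $Q$, use coordinates centered at its midpoint. Fix a sufficiently small absolute constant $\eta>0$, and let $0<\varepsilon\le\eta^2$. The constants in $O(\eta)$ below do not depend on $\eta$.

A \emph{lattice configuration} consists of one seed $x_z$ within distance $\eta$ of each $z\in\Z^2\cap Q$. Suppose these are the only seeds in $Q$. For $|z|_\infty\le3$, the cell $K_z$ of $x_z$ then does not depend on the seeds outside $Q$. It is $O(\eta)$-close to the unit square centered at $z$, and all its vertices are within $O(\eta)$ of the corners of that square.

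We say that $Q$ carries the \emph{short pattern} if its seeds form a lattice configuration in which $x_{11}$ lies outside the circle through $x_{00},x_{10},x_{01}$, at distance less than $\varepsilon$ from it. This has probability $\gtrsim\varepsilon$. Indeed, when the last three seeds are within $\eta/100$ of their lattice points, the area available to $x_{11}$ is $\gtrsim\varepsilon$.

We say that $Q$ carries the \emph{thin pattern} if its seeds are a lattice configuration and two more points $p,q$ such that, with $x=x_{00}$,
\begin{gather*}
 \varepsilon<|p-x|<2\varepsilon,\qquad \varepsilon<|q-x|<2\varepsilon,\\
 \angle(p-x,\,(0,1))<\eta,\qquad\angle(p-x,\,x-q)<\eta\varepsilon.
\end{gather*}
The areas available to $p$ and $q$ are $\gtrsim\varepsilon^2$ and $\gtrsim\varepsilon^3$, so this has probability $\gtrsim\varepsilon^5$.

\begin{lemma}\label{lem:patterns}
Let $Q$ carry either pattern. There are a cell $K\subset Q$, a vector $f_Q$ supported on $\cV_K$, and a function $v_Q\in V_h$ supported on cells inside $Q$, such that
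\begin{gather}
 a_h(v_Q,v_Q)\lesssim1\lesssim(f_Q,v_Q),\label{eqn:T1}\\
 (f_Q,w)^2\lesssim\varepsilon|w|_{1,K}^2,\qquad\forall w\in V_h^c.\label{eqn:T2}
\end{gather}
For the thin pattern, \eqref{eqn:T2} holds for every $w\in H^1(K)$ whose trace is continuous and linear on each edge. In that case we also have $D_{yy}\gtrsim1/\varepsilon$ for $y\in\cV_K$, and
\begin{equation}\label{eqn:T3}
 (f_Q,w)^2\lesssim\varepsilon\sum_{y\in\cV_K}D_{yy}w(y)^2.
\end{equation}
\end{lemma}
\begin{proof}
\emph{The short pattern.} There are exactly two vertices near $(\frac12,\frac12)$: the circumcenter $u$ of $x_{00},x_{10},x_{01}$, and the circumcenter $u'$ of $x_{11},x_{10},x_{01}$. They are the ends of an edge of $K:=K_{10}$. Write $u'=u+s\tau$, with the unit vector $\tau=(1,1)/\sqrt2+O(\eta)$. The equation $|x_{11}-u'|=|x_{10}-u'|$ reads
\[
 2s\,\tau\cdot(x_{11}-x_{10})=|x_{11}-u|^2-|x_{10}-u|^2,
\]
so $0<s\lesssim\varepsilon$. Define $(f_Q,w):=w(u)-w(u')$. All other vertices of $K$ are at distance at least $1/2$ from the line $uu'$. So the triangle of $K$ with side $uu'$ has area at least $s/4$, and on it $|\nabla w|\ge|(f_Q,w)|/s$. This proves \eqref{eqn:T2}.

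Let $v_Q$ be one at the vertices of $K_{00}$ and zero at all other vertices. Then $(f_Q,v_Q)=1$. The cells in its support have bounded $\alpha_K$ and $n_K$, so Lemma~\ref{lem:local} gives \eqref{eqn:T1}.

\emph{The thin pattern.} Let $K$ be the cell of $x$. Use coordinates $(\xi_1,\xi_2)$ with origin $x$ and with $p$ on the positive $\xi_2$-axis. For $|\xi_1|\le1$, the bisectors of $x,p$ and of $x,q$ bound a strip about the $\xi_1$-axis whose thickness is between $\varepsilon/2$ and $3\varepsilon$. The cell $K$ is the intersection of this strip with the almost square cell that $x$ would have without $p$ and $q$. Hence $K$ is a quadrilateral with $|K|\lesssim\varepsilon$, and its vertices have $\xi_1=\pm\frac12+O(\eta)$. Label them $y_1,\dots,y_4$ counterclockwise, starting at the upper right. Both diagonals have length at least $1/2$, so $D_{y_iy_i}\gtrsim1/\varepsilon$ by \eqref{eqn:diag}.

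Let $w^+$ and $w^-$ be the traces of $w$ on the upper and lower edges, as functions of $\xi_1$. Define
\[
 (f_Q,w):=\int_0^{1/4}(w^+-w^-)\,d\xi_1=\int_{K\cap\{0<\xi_1<1/4\}}\frac{\partial w}{\partial\xi_2}.
\]
The first expression is a combination of the four values $w(y_i)$ with bounded coefficients, which gives \eqref{eqn:T3}. The second gives \eqref{eqn:T2} by the Cauchy--Schwarz inequality.

Take the hourglass mode $v_Q=\phi_{y_1}+\phi_{y_3}$. By \eqref{eqn:grad}, $g_K(v_Q)=0$, so $a_h^K(v_Q,v_Q)=1$. The other cells in its support are those of $p$, $q$ and $x_{(\pm1,0)}$. The first two are $O(\eta)$-close to halves of a unit square, and the last two to unit squares. All have boundedly many vertices. Lemma~\ref{lem:local} gives $a_h(v_Q,v_Q)\lesssim1$. Finally $v_Q^\pm=\frac12\pm\xi_1+O(\eta)$, so $(f_Q,v_Q)=\frac1{16}+O(\eta)$.
\end{proof}

\subsection{Condition numbers and small eigenvalues}
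Combining these lemmas with Section~\ref{sec:aux}, we obtain the main theorem.

\begin{theorem}\label{thm:main}
Consider the Poisson--Voronoi mesh with $\kappa=1$. Put $\gamma=1$ for $B=\Bfict$, and $\gamma=5$ for $B=\Badd$ or $\Bmul$. There is a constant $C$ such that the following statements hold with high probability, where $\preceq$ and $\approx$ hide fixed powers of $\log N$.
\begin{enumerate}
\item[(i)] $\nu(B,t)\preceq Nt^{-\gamma}$ for all $t\ge1$, and $\nu(B,t)\approx Nt^{-\gamma}$ for $1\le t\le N^{1/\gamma}\log^{-C}N$.
\item[(ii)] $\cK(\Bfict A)\approx N$ and $\cK(\Badd A)\approx\cK(\Bmul A)\approx N^{1/5}$.
\item[(iii)] $\cK(\cR A)\approx N$ and $\cK(A)\approx N^{6/5}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) For $t$ larger than a suitable power of $\log N$, the upper bound follows from Theorem~\ref{thm:aux}, Corollary~\ref{cor:fict} and Lemma~\ref{lem:tails}. For smaller $t$ it follows from $\dim V_h\preceq N$.

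For the lower bound, use the short pattern if $\gamma=1$ and the thin pattern if $\gamma=5$. The number $d(\varepsilon)$ of squares that carry it is binomial, with mean $\gtrsim N\varepsilon^\gamma$. By Chebyshev's inequality, it falls below half its mean with probability $\lesssim(N\varepsilon^\gamma)^{-1}$. Summing a geometric series, we find that with high probability
\begin{equation}\label{eqn:many}
 d(\varepsilon)\gtrsim N\varepsilon^\gamma\quad\mbox{for all dyadic $\varepsilon\le\eta^2$ with $N\varepsilon^\gamma\ge\log N$}.
\end{equation}
Let $f=\sum c_Qf_Q$ and $v=\sum c_Qv_Q$, the sums being over these squares. The supports are disjoint, so \eqref{eqn:T1} gives, for $f\neq0$,
\begin{equation}\label{eqn:dual1}
 (A^{-1}f,f)\ge\frac{(f,v)^2}{(Av,v)}\gtrsim\sum c_Q^2.
\end{equation}
By \eqref{eqn:T2} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eqn:dual2}
 (A_c^{-1}f,f)=\max_{w\ne0}\frac{(f,w)^2}{(A_cw,w)}\lesssim\varepsilon\sum c_Q^2.
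\end{equation}
For the thin pattern, Lemma~\ref{lem:smoother} and \eqref{eqn:T3} give in the same way
\[
 (\cR f,f)\lesssim(D^{-1}f,f)\lesssim\varepsilon\sum c_Q^2.
\]
Using Lemma~\ref{lem:mul} for $\Bmul$, we conclude in all three cases that $(Bf,f)\preceq\varepsilon(A^{-1}f,f)$ on a subspace of dimension $d(\varepsilon)$. Given $t$, choose a dyadic $\varepsilon\approx1/t$ small enough for ({\bf L}) to apply. If $C$ is large, this $\varepsilon$ lies in the range of \eqref{eqn:many}, and (i) follows.

(iii) Lemma~\ref{lem:tails} gives $\sum_K\alpha_K\preceq N$ and $\max_K\alpha_K\preceq N^{1/5}$. Lemma~\ref{lem:global} gives $D_{xx}\succeq G(\phi_x)\ge1$. With \eqref{eqn:diag} and \eqref{eqn:O}, we obtain
\begin{equation}\label{eqn:poincare}
 (v,v)\preceq(Dv,v)\preceq\Big(\sum_K\alpha_K\Big)\max_xv(x)^2\preceq N(Av,v).
\end{equation}
Let $v_*$ be the vector of distances from the vertices to $\partial\Omega$. Every disc of radius $h$ centered in $\Omega$ contains a vertex, so $(v_*,v_*)\succeq N^2$. By \eqref{eqn:poincare}, Lemma~\ref{lem:global} and \eqref{eqn:lip},
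\begin{equation}\label{eqn:star}
 N\preceq(Av_*,v_*)\preceq(A_cv_*,v_*)\preceq\sum_K\alpha_K\preceq N.
\end{equation}
Hence $\lambda_{\min}(A)\approx\lambda_{\min}(D^{-1}A)\approx1/N$, and Lemma~\ref{lem:smoother} gives $\cK(\cR A)\approx N$. Next, $\lambda_{\max}(A)\preceq\max_K\alpha_K\preceq N^{1/5}$ by Lemma~\ref{lem:local}. By \eqref{eqn:many}, a thin pattern with $\varepsilon\approx N^{-1/5}$ occurs, so $\lambda_{\max}(A)\ge\max_yD_{yy}\succeq N^{1/5}$. This proves (iii).

(ii) Part (i) implies $\lambda_{\min}(BA)\approx N^{-1/\gamma}$. Lemma~\ref{lem:mul} gives $\lambda_{\max}(BA)\approx1$ for $\Badd$ and $\Bmul$, and the upper bound for $\Bfict$. The lower bound for $\Bfict$ follows from \eqref{eqn:star}.
\end{proof}

The lower bound $N^{1/5}$ does not depend on how the cells are triangulated.

\begin{corollary}\label{cor:any}
Let $H:V_h\to H^1_0(\Omega)$ be any linear map that preserves the traces on all edges, and redefine $A_c$ by $(A_cv,v)=|Hv|_1^2$. With high probability, the lower bounds in Theorem~\ref{thm:main}(i) and (ii) for $\Badd$ and $\Bmul$ hold for all such $H$.
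\end{corollary}
\begin{proof}
These lower bounds use $A_c$ only through Lemma~\ref{lem:global} and through \eqref{eqn:T2} for the thin pattern. Both hold with $w=Hv$.
\end{proof}

This covers every triangulation of the cells that keeps their edges. If it has additional interior vertices, $H$ is the discrete harmonic extension. The choice $Hv=v$ covers the exact energy of the virtual functions.

\begin{remark}
The additive condition numbers reported in \cite[Table 3]{Zhu} do not exceed $3.16$. Growth like $N^{1/5}$ is hard to detect there, since $N^{1/5}=10$ for the largest mesh. The reported values for $\Bfict$, at most $23.2$, are far below $N$. That paper does not say whether its Voronoi meshes were post-processed, and generators such as \cite{PolyMesher} collapse short edges. Theorem~\ref{thm:main} is asymptotic and concerns the unprocessed mesh.
\end{remark}

\subsection{Jump coefficients}\label{sec:jump}
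Now let $\kappa$ be a constant $\kappa_K$ on each cell. As in \cite{Zhu}, the contributions of $K$ to $A$ and to $A_c$ are multiplied by $\kappa_K$, and $\cR$ is built from the new matrix $A$.

\begin{theorem}\label{thm:jump}
On the Poisson--Voronoi mesh, let the $\kappa_K$ be independent and equal to $1$ or $J$ with probability $1/2$ each, where $J\ge1$ may depend on $N$. Then, with high probability,
\[
 \cK(\Badd A)\gtrsim\min\{J,\,N/\log N\}.
\]
\end{theorem}
\begin{proof}
Take $\varepsilon=(\log N)/N$. Consider the event that $Q$ carries the short pattern, with $\kappa=J$ on $K_{00}$ and $K_{11}$ and $\kappa=1$ on the cells of the other seeds in $Q$. It has probability $\gtrsim\varepsilon$, independently for different squares. With high probability it occurs for some $Q$.

Use $f_Q$ and $v_Q$ from Lemma~\ref{lem:patterns}. The cells $K_{00}$ and $K_{11}$ are disjoint, so $v_Q$ is constant on each of them and \eqref{eqn:T1} still holds. As in \eqref{eqn:dual1} and \eqref{eqn:dual2}, and because $\kappa\ge1$, we get $(A^{-1}f_Q,f_Q)\gtrsim1$ and $(A_c^{-1}f_Q,f_Q)\lesssim\varepsilon$.

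The point $u$ is the only vertex of $K_{00}$ near $(\frac12,\frac12)$, so its two neighbors in that cell are $\sqrt2+O(\eta)$ apart. The same holds for $u'$ in $K_{11}$. By \eqref{eqn:diag}, $D_{uu}\gtrsim J$ and $D_{u'u'}\gtrsim J$. Lemma~\ref{lem:smoother} gives $(\cR f_Q,f_Q)\lesssim1/J$, so $\lambda_{\min}(\Badd A)\lesssim\varepsilon+1/J$. On the other hand, $\lambda_{\max}(\Badd A)\ge\lambda_{\max}(\cR A)=1$.
\end{proof}

\begin{remark}
All cells used in this proof are almost square. The same argument applies to the Voronoi mesh of a slightly perturbed square lattice containing one short pattern, for which $M$ and all $\alpha_K$ are bounded. It gives $\cK(\Badd A)\gtrsim\min\{J,1/\varepsilon\}$. So the bound for $\Badd$ in Theorem~\ref{thm:aux} cannot be made independent of the coefficient.
\end{remark}

\section{Conclusion}\label{sec:con}
We have determined, up to logarithmic factors, the condition numbers and the numbers of small eigenvalues for the three preconditioners of \cite{Zhu}, for linear virtual elements with constant coefficient on planar Poisson--Voronoi meshes. The smoother alone and the auxiliary solve alone each give a condition number of order $N$, while together they give $N^{1/5}$. The remaining growth comes from hourglass modes on thin cells, which have small virtual energy but are expensive both for the smoother and in the auxiliary space. Under a packing condition, short edges do no harm to the combined preconditioners when the coefficient is constant, but they can make the additive one sensitive to jumps.

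The powers of $\log N$ have not been optimized. Our results give upper bounds for the number of conjugate gradient iterations, but lower bounds would need finer information on the spacing of the eigenvalues. The exponents for other stabilizations, for higher order, and in three dimensions remain open.

\begin{thebibliography}{99}

\bibitem{ABBV} P.~F. Antonietti, S.~Berrone, M.~Busetto, and M.~Verani. Agglomeration-based geometric multigrid schemes for the virtual element method. arXiv:2112.11080.

\bibitem{AMV} P.~F. Antonietti, L.~Mascotto, and M.~Verani. A multigrid algorithm for the $p$-version of the virtual element method. \emph{ESAIM Math. Model. Numer. Anal.}, 52, 2018.

\bibitem{Basic} L.~Beir\~ao da Veiga, F.~Brezzi, A.~Cangiani, G.~Manzini, L.~D. Marini, and A.~Russo. Basic principles of virtual element methods. \emph{Math. Models Methods Appl. Sci.}, 23:199--214, 2013.

\bibitem{Trimmed} L.~Beir\~ao da Veiga, C.~Canuto, R.~H. Nochetto, G.~Vacca, and M.~Verani. A virtual element method for elliptic problems on trimmed background meshes. arXiv:2606.10218.

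\bibitem{BLR} L.~Beir\~ao da Veiga, C.~Lovadina, and A.~Russo. Stability analysis for the virtual element method. \emph{Math. Models Methods Appl. Sci.}, 27, 2017.

\bibitem{BPP} S.~Bertoluzza, M.~Pennacchio, and D.~Prada. BDDC and FETI-DP for the virtual element method. \emph{Calcolo}, 54:1565--1593, 2017.

\bibitem{BoonNilsson} W.~M. Boon and E.~Nilsson. Nodal auxiliary space preconditioners for mixed virtual element methods. arXiv:2404.12823.

\bibitem{BrennerScott} S.~C. Brenner and L.~R. Scott. \emph{The Mathematical Theory of Finite Element Methods}. Springer, third edition, 2008.

\bibitem{BrennerSung} S.~C. Brenner and L.-Y. Sung. Virtual element methods on meshes with small edges or faces. \emph{Math. Models Methods Appl. Sci.}, 28, 2018.

\bibitem{CalkaChenavier} P.~Calka and N.~Chenavier. Extreme values for characteristic radii of a Poisson--Voronoi tessellation. \emph{Extremes}, 17, 2014.

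\bibitem{Calvo} J.~G. Calvo. An overlapping Schwarz method for virtual element discretizations in two dimensions. \emph{Comput. Math. Appl.}, 77, 2019.

\bibitem{CaoChen} S.~Cao and L.~Chen. Anisotropic error estimates of the linear virtual element method on polygonal meshes. \emph{SIAM J. Numer. Anal.}, 56, 2018.

\bibitem{GilletteRand} A.~Gillette and A.~Rand. Interpolation error estimates for harmonic coordinates on polytopes. \emph{ESAIM Math. Model. Numer. Anal.}, 50:651--676, 2016.

\bibitem{HiptmairXu} R.~Hiptmair and J.~Xu. Nodal auxiliary space preconditioning in $H({\rm curl})$ and $H({\rm div})$ spaces. \emph{SIAM J. Numer. Anal.}, 45, 2007.

\bibitem{Kirsch} W.~Kirsch. An invitation to random Schr\"odinger operators. In \emph{Random Schr\"odinger Operators}, Panor. Synth\`eses 25. Soc. Math. France, 2008.

\bibitem{KT} K.~Kobayashi and T.~Tsuchiya. A Babu\v ska--Aziz type proof of the circumradius condition. \emph{Jpn. J. Ind. Appl. Math.}, 31, 2014.

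\bibitem{LastPenrose} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2018.

\bibitem{Nepomnyaschikh} S.~V. Nepomnyaschikh. Decomposition and fictitious domains methods for elliptic boundary value problems. In \emph{Fifth International Symposium on Domain Decomposition Methods for Partial Differential Equations}. SIAM, 1992.

\bibitem{PBPL} D.~Prada, S.~Bertoluzza, M.~Pennacchio, and M.~Livesu. FETI-DP preconditioners for the virtual element method on general 2D meshes. arXiv:1804.09959.

\bibitem{PolyMesher} C.~Talischi, G.~H. Paulino, A.~Pereira, and I.~F.~M. Menezes. PolyMesher: a general-purpose mesh generator for polygonal elements written in Matlab. \emph{Struct. Multidiscip. Optim.}, 45, 2012.

\bibitem{Xu} J.~Xu. The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids. \emph{Computing}, 56:215--235, 1996.

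\bibitem{Zhu} Y.~Zhu. Auxiliary space preconditioners for virtual element methods on polytopal meshes. arXiv:1812.04423.

\end{thebibliography}

\end{document}
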